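\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
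\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ty}{\tilde{\boldsymbol{y}}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\smallskip}

\begin{document}
\title{The Size of Polytope Representations for Linear-Programming Decoding Near the Capacity of Gaussian and Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auxiliary variables can shrink a decoding linear program by an exponential factor. We show that on Gaussian and fading channels they cannot bring it close to capacity at polynomial cost. Fix $q$-ary phase-shift keying and a signal-to-noise ratio. Take any code, linear or not and of any length, with rate within $\eps$ of capacity, and any relaxation over which minimizing the log-likelihood cost decodes with error probability at most $\eps$. For small $\eps$, every representation of the relaxation has at least $\exp(\exp(\kappa\sqrt{\log(1/\eps)}))$ inequalities per code symbol on the additive white Gaussian noise channel. On the Rayleigh fading channel with gains known to the receiver it has at least $\exp(\eps^{-\kappa})$, which is optimal up to the constant $\kappa>0$. The lower bounds extend to any finite constellation, for codes that use all signals equally often and with the uniform-input capacity.
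\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding was introduced in~\cite{FWK} for binary codes and extended in~\cite{FSBG} to coded modulation. In~\cite{SFBG}, Skachek, Flanagan, Byrne and Greferath used auxiliary variables to make the non-binary decoder polynomial in size, even for dense parity checks, and left its performance open. This suggests a general question. How close to capacity can a linear program of a given size operate, if the code, the polytope and the auxiliary variables may all be chosen freely?

In~\cite{FS}, LP decoding of expander codes was shown to achieve capacity on binary-input symmetric channels with bounded log-likelihood ratios. That program lists all words of a local code, whose length grows as the gap $\eps$ to capacity shrinks. In contrast, binary polar codes reach gap $\eps$ with length and decoding time polynomial in $1/\eps$~\cite{GX},~\cite{HAU}. Limits on LP decoding are known for particular relaxations of LDPC codes: the basic polytope~\cite{VK} and the Sherali--Adams and Lasserre hierarchies~\cite{GL}. Lower bounds that allow arbitrary auxiliary variables go back to~\cite{Yannakakis}. The closest to our setting is that of Pelleriti and Pokutta~\cite{PP}, which builds on~\cite{KL}. It bounds the size of programs certifying that two sets of binary strings are far apart, and is exponential in the order of independence of the strings. For a linear code this order is one less than the dual distance, so a single short parity check makes the bound trivial.

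We prove a bound that assumes no structure in the code or in the program. For a fixed phase-shift keying (PSK) constellation, suppose that the gap to capacity and the symbol error rate are both at most $\eps$, with $\eps$ small. Then a program with log-likelihood costs needs at least
\[
\exp\big(\exp(\kappa\sqrt{\log(1/\eps)})\big)
\]
inequalities per code symbol on the additive white Gaussian noise (AWGN) channel, and at least $\exp(\eps^{-\kappa})$ on the Rayleigh fading channel (Theorem~\ref{thm:main}). Here $\kappa>0$ depends on the channel. Thus no choice of representation gives LP decoding a polynomial, or even quasi-polynomial, dependence on $1/\eps$ on these channels.

The proof concerns the rare positions at which the channel output strongly favors a wrong symbol. The output of a good code is close to memoryless~\cite{SV}. Hence, after a slight blurring of the output, a short message can expose only a small fraction of these positions. From a small linear program we extract a short message that exposes an \emph{unpredictable} fraction of them. We then correlate the noise with this message, without changing the law of the noise, so that a mixture of codewords has lower cost than the transmitted word. This last idea is modeled on the Imry--Ma argument that random fields smooth out first-order phase transitions~\cite{IM},~\cite{AW}.

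\section{Linear-programming Decoding}

Let $\rrr$ be an alphabet of $q\ge2$ symbols, two of which are called $0$ and $1$. A code is any nonempty set $\code\subseteq\rrr^n$. A uniformly random $\bc\in\code$ is sent over a memoryless channel with positive densities $p(y|\alpha)$ on an output space $\Sigma$, and $\by$ is received. Logarithms are natural. Put
\[
\bl(y)=(\lambda^{(\alpha)}(y))_{\alpha\in\rrr},\qquad
\lambda^{(\alpha)}(y)=\log\frac{p(y|0)}{p(y|\alpha)}\;,
\]
and $\bl(\by)=(\bl(y_1)\,|\cdots|\,\bl(y_n))$. We assume that $\|\bl(y)\|_\infty$ has a finite second moment under each input. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the channel.

Let $\bff(\bc)\in\rr^{qn}$ have entries $f_i^{(\alpha)}=1$ if $c_i=\alpha$, and $0$ otherwise. A \emph{relaxation} of $\code$ is a polytope $\cQ$ with
\[
\bff(\code)\subseteq\cQ\subseteq\mathrm{conv}\,\bff(\rrr^n)\;.
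\]
It has \emph{size} $S\ge1$ if it is an affine image of the solution set of $S$ linear inequalities and any number of equations, in any number of variables. The LP decoder returns a point $\hat{\bff}\in\cQ$ minimizing $\bl(\by)\cdot\bff$, with ties broken by any measurable rule. It is correct if $\hat{\bff}=\bff(\bc)$. Its \emph{symbol error rate} is $\frac1n\sum_i\E[1-\hat f_i^{(c_i)}]$, which is at most its word error probability. The coordinates $f_i^{(0)}$, which~\cite{SFBG} omits, are affine functions of the others. Renaming the symbols changes the cost only by an additive constant.

Define the \emph{regret} and its smoothed counterpart by
\begin{align*}
\sR(\bc,\by)&=\max_{\bff\in\cQ}\;\bl(\by)\cdot(\bff(\bc)-\bff)\;,\\
\sL(\bc,\by)&=\log\sum_{\bb\in\code}e^{\bl(\by)\cdot(\bff(\bc)-\bff(\bb))}\;.
\end{align*}
Both are nonnegative and convex in $\bl(\by)$. The posterior probability of $\bc$ is $e^{-\sL(\bc,\by)}$, so $\E\,\sL(\bc,\by)=H(\bc|\by)$.

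Fix a preimage of each $\bff(\bc)$ in a representation of size $S$, and let $u_j(\bc)\ge0$ be its slack in the $j$-th inequality. As in~\cite{Yannakakis}, LP duality gives multipliers $v_j(\by)\ge0$ such that
\begin{equation}
\sR(\bc,\by)=\sum_{j=1}^S u_j(\bc)\,v_j(\by)
\label{eq:factor}
\end{equation}
for all $\bc\in\code$ and $\by\in\Sigma^n$. We take the multipliers of least Euclidean norm, which are measurable in $\by$.

Let $P=\frac1q\sum_\alpha p(\cdot|\alpha)$, and let $\sC=\frac1q\sum_\alpha D(p(\cdot|\alpha)\|P)$ be the uniform-input capacity. The relative entropy of the law of $\by$ with respect to $P^n$ is
\begin{multline}
D(\by\|P^n)=\sum_{i=1}^n\E\,D(p(\cdot|c_i)\|P)\\
-\log|\code|+H(\bc|\by)\;.
\label{eq:divergence}
\end{multline}
This identity remains true if the channel is changed while $P$ is kept fixed. We also use the variational inequality~\cite{BLM}
\begin{equation}
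\E_\mu X\le D(\mu\|\nu)+\log\E_\nu e^X\;.
\label{eq:DV}
\end{equation}
A random variable is \emph{generated from} $X$ if it is a function of $X$ and of new randomness, independent of everything defined earlier.

\section{A General Lower Bound}

Throughout this section, $h$ is an even integer larger than a constant depending on the channel. No attempt is made to optimize its exponents.

\begin{definition}
A \emph{window of order $h$} is a set $W\subseteq\Sigma$, identified as a measure space with a product $B\times[0,1)$ whose second factor has Lebesgue measure, such that the following hold for $y=(\omega,t)\in W$.
\begin{enumerate}
\item[(W1)] $|\partial_t\log p(y|\alpha)|\le1$ for all $\alpha$.
\item[(W2)] For $\alpha\ne0$, $\lambda^{(\alpha)}(y)$ is affine in $t$, with slope $\beta_\alpha(\omega)\in[1/h,1]$. We put $\beta_0=0$.
\item[(W3)] For $\alpha\ne0$, $400\log h\le\lambda^{(\alpha)}(y)\le h$ and $p(y|\alpha)\le e^2p(y|1)$.
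\item[(W4)] The \emph{mass} $\pi=\int_Wp(y|1)\,dy$ is at least $e^{-h}$.
\end{enumerate}
\end{definition}

An output in $W$ strongly favors the symbol $0$. Fix a window and put
\[
\rho=h^{-400},\quad r=h^{-240},\quad N=\pi n,\quad M=\rho^2N\;.
\]
We will show that the following four conditions are incompatible. They are assumed in the two lemmas and the proposition below.
\begin{enumerate}
\item[(A1)] $\sum_i\Pr(c_i=1)\ge n/(2q)$.
\item[(A2)] $D(\by\|P^n)\le M/h=\pi h^{-801}n$.
\item[(A3)] $\E\,\sR(\bc,\by)\le M/h$.
\item[(A4)] $\cQ$ has size $S\le ne^h$.
\end{enumerate}

The proof uses two modified received words.

\begin{itemize}
\item \emph{The narrowed word $\ty$.} Fix a smooth nonzero function $\chi:\rr\to[0,\frac1{10}]$ supported in $[\frac14,\frac34]$, and let $w(\omega)=p(\omega,0|1)$. On $W$ define
\begin{multline*}
\tilde p(\omega,t|1)=p(\omega,t|1)\\
+w(\omega)\Big(\chi(t)-\frac{\chi(t-r)+\chi(t+r)}2\Big)\;,
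\end{multline*}
and let $\tilde p=p$ in all other cases. By (W1), $\tilde p=(1+O(r^2))p$ and $|\partial_t\log\tilde p|=O(1)$. Let $\ty$ be the output of the channel $\tilde p$ on input $\bc$. If $c_i=1$ and $\tilde y_i=(\omega,t)\in W$, \emph{mark} position $i$ independently with probability $w(\omega)\chi(t)/\tilde p(\omega,t|1)$. This is at most $1$, because $p(\omega,t|1)\ge w(\omega)/e$.

\item \emph{The blurred word $\bo$.} Put each position into a set $\cF$ independently with probability $\rho^2\pi$. In a copy of $\ty$, overwrite the entries in $\cF$ by independent samples from $p(\cdot|1)$ conditioned on $W$. Since $1/(4\rho)$ is an integer, each entry that now lies in $W$ can be written uniquely as $(\omega_i,t_i+\rho\sigma_i)$, where $\sigma_i=\pm1$ and $t_i\in[\rho,3\rho)+4\rho\mathbb{Z}$. Replace it by $(\omega_i,t_i)$. The result is $\bo$.
\end{itemize}

The narrowing can be undone. Replace $(\omega,t)$ by $(\omega,t+r\xi_i)$ at each marked position of $\ty$, where the $\xi_i$ are independent uniform signs. By the definition of $\tilde p$, the resulting word has the law of $\by$ given $\bc$. We call this operation \emph{widening}.

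Let $\cW=\{i:o_i\in W\}$, and put $z_i=\beta_{c_i}(\omega_i)$ for $i\in\cW$. Let $\cZ=\{i\in\cW:c_i=1\}$, and let $\cZ^*\subseteq\cZ$ be the set of marked positions outside $\cF$. Then $\E|\cF|=M$. By (W1), (W3) and (A1),
\begin{equation}
\E|\{i\in\cW:c_i\ne0\}|=O(N),\quad \E|\cZ^*|=\Omega(N)\;.
\label{eq:counts}
\end{equation}
Given $(\bc,\bo)$, the remaining data at different positions are independent. Overwritten entries have density $\rho^2p(\cdot|1)$ on $W$, so Bayes' rule gives
\begin{align}
\Pr(i\in\cF\,|\,\bc,\bo)&=\Theta(\rho^2)&&(i\in\cZ)\;,\label{eq:overwrite}\\
|\E[\sigma_i\,|\,\bc,\bo,\,i\notin\cF]|&=O(\rho)&&(i\in\cW)\;.\label{eq:bias}
\end{align}

\begin{lemma}
$\E\,\sR(\bc,\ty)\le M/h$ and $D(\ty\|P^n)=O(M/h)$.
\label{lem:narrow}
\end{lemma}

\emph{Proof:} By (W2), widening adds to $\bl(\ty)$ a vector with mean zero given $(\bc,\ty)$. Jensen's inequality and (A3) give the first claim. Since $e^{-\sL(\cdot,\ty)}$ is a probability distribution on $\code$, we likewise have
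\[
H(\bc|\ty)\le\E\,\sL(\bc,\ty)\le\E\,\sL(\bc,\by)=H(\bc|\by)\;.
\]
Write $p_1$ and $\tilde p_1$ for the two densities with input $1$. Then
\[
D(\tilde p_1\|P)-D(p_1\|P)=D(\tilde p_1\|p_1)+\int(\tilde p_1-p_1)\log\frac{p_1}P\;.
\]
The first term on the right is at most $\int(\tilde p_1-p_1)^2/p_1=O(\pi r^4)$. On $W$, (W3) gives
\[
\log(p_1/P)=\log q-\lambda^{(1)}+O(h^{-400})\;.
\]
Functions affine in $t$ integrate to zero against $\tilde p_1-p_1$, so the second term is $O(\pi r^2h^{-400})$. Both terms are $O(\pi\rho^2/h)$. The second claim now follows from~(\ref{eq:divergence}) and (A2). \qed

\begin{lemma}
Let $\bc^*$ be a random codeword such that $(\bc^*,\bo)$ has the law of $(\bc,\bo)$, and $\bc^*$ is independent of $(\ty,\cF)$ given $(\bc,\bo)$. Then
\[
\E\;\bl(\ty)\cdot(\bff(\bc^*)-\bff(\bc))\le O(hM)\;.
\]
\label{lem:exchange}
\end{lemma}

\emph{Proof:} The expectation is unchanged if $\bl(\ty)$ is replaced by $\bl(\ty)-\bl(\bo)$. Positions outside $\cW$ then contribute nothing. A position $i\in\cW\setminus\cF$ contributes $\rho\sigma_i(\beta_{c_i^*}(\omega_i)-\beta_{c_i}(\omega_i))$, which vanishes when $c_i=c_i^*=0$. By~(\ref{eq:counts}) and~(\ref{eq:bias}), these terms have total expectation $O(\rho^2N)=O(M)$. A position $i\in\cF$ contributes at most $2\|\bl(\tilde y_i)\|_\infty+2h$. As $\cF$ is independent of $\ty$, these terms have total expectation at most $O(hM)$. \qed

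The next proposition is the only place where the size of $\cQ$ is used. It provides a short, sparse message $\bk$ about $\bc$. Each nonzero entry of $\bk$ points to a few positions, and on average these cover $\cZ$ evenly, except for positions that are likely to fall in a small set determined by the message.

\begin{proposition}
There exist a random variable $\Gamma$, generated from $\bo$ and including $\bo$, and nonnegative integers $\bk=(k_1,\dots,k_S)$, generated from $(\bc,\Gamma)$ and independent given $(\bc,\Gamma)$, with the following properties. Put $p_j=\Pr(k_j\ne0\,|\,\bc,\Gamma)$ and $L=h^{11}/\rho^2$.
\begin{enumerate}
\item $\E\sum_jp_j=O(M/h^2)$ and $H(\bk)=O(M/h)$.
\item There are numbers $\phi_{j,i}\in[0,1]$, $i\in\cW$, determined by $\Gamma$, with $\sum_i\phi_{j,i}\le L$ for all $j$. There is a set $\cA\subseteq\cW$, determined by $(\Gamma,\bk)$, with $\E|\cA|=O(h^8N)$. With $\bar\Phi_i=\sum_jp_j\phi_{j,i}$ and
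\[
\cG=\{i\in\cZ:h^{-27}\le\bar\Phi_i\le h^{10}\}\;,
\]
they satisfy
\begin{equation}
\E|\cZ\setminus\cG|\le2\,\E|\cZ\cap\cA|+O(N/h)\;.
\label{eq:cover}
\end{equation}
\end{enumerate}
\label{prop:message}
\end{proposition}

We first derive the lower bound from Proposition~\ref{prop:message}, and prove the proposition afterwards.

\begin{theorem}
For each channel there is a constant $h_0$ with the following property. If $h\ge h_0$ is even and the channel has a window of order $h$, then no code and relaxation satisfy all of (A1)--(A4).
\label{thm:general}
\end{theorem}

\emph{Proof:} Suppose that (A1)--(A4) hold, and take $\Gamma$ and $\bk$ from Proposition~\ref{prop:message}. Put $\delta=h^{-38}$ and
\[
x_i=\E[z_i\,|\,\Gamma,\bk]\in[0,1]\qquad(i\in\cW)\;.
\]
By (W2), $\Pr(c_i=1\,|\,\Gamma,\bk)\le hx_i$. Hence any weights $\Psi_i\ge0$ determined by $(\Gamma,\bk)$ satisfy
\begin{equation}
\E\sum_{i\in\cZ,\;x_i\le3\delta}\Psi_i\;\le\;3h\delta\;\E\sum_{i\in\cW}\Psi_i\;.
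\label{eq:bayes}
\end{equation}

\emph{1) Few positions are exposed.}
Let $\cX=\{i\in\cW:x_i>\delta\}$. By~(\ref{eq:counts}), $\E|\cX|=O(N/\delta)$. Let $\nu_{\bo}$ be the conditional law that $\cF$ would have, given $\bo$, if $\ty$ had law $P^n$. It is a product law. On $W$ we have $P\ge h^{400}p(\cdot|1)/q$, so under $\nu_{\bo}$ each position belongs to $\cF$ with probability $O(\rho^2h^{-400})$.

The pair $(\cF,\bo)$ is obtained from $\ty$ by a fixed random map. By data processing and the chain rule, the true law of $\cF$ given $\bo$ has mean relative entropy at most $D(\ty\|P^n)$ with respect to $\nu_{\bo}$. Conditioning also on $(\Gamma,\bk)$ increases this by $I(\cF;\Gamma,\bk\,|\,\bo)$, which is at most $H(\bk)$ because $\Gamma$ is generated from $\bo$. Apply~(\ref{eq:DV}) to $|\cX\cap\cF|$, conditionally on $(\Gamma,\bk)$:
\begin{align*}
\E|\cX\cap\cF|&\le D(\ty\|P^n)+H(\bk)+O(\rho^2h^{-400})\,\E|\cX|\\
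&=O(M/h)\;.
\end{align*}
Given $(\bc,\bo)$, the set $\cF$ is independent of $(\Gamma,\bk)$. Thus~(\ref{eq:overwrite}) yields $\E|\cX\cap\cF|\ge\Omega(\rho^2)\,\E|\cX\cap\cZ|$, and so
\begin{equation}
\E|\cX\cap\cZ|=O(N/h)\;.
\label{eq:exposed}
\end{equation}
Now apply~(\ref{eq:bayes}) to the indicator of $\cA$. Together with~(\ref{eq:exposed}), this gives $\E|\cZ\cap\cA|=O(N/h)$. By~(\ref{eq:cover}),
\begin{equation}
\E|\cZ\setminus\cG|=O(N/h)\;.
\label{eq:good}
\end{equation}

\emph{2) The exposed positions are predictable.}
Let $\cH$ consist of $\bc$, $\ty$, the marks, $\cF$ and $\Gamma$. We choose the widening signs so that they are correlated with $\bk$. The construction is a discrete relative of the one used for Gaussian width in~\cite{Eldan}. Go through $\cZ^*$ in increasing order. At position $i$, put
\[
\hat x_i=\E[x_i\,|\,\cH,\bxi_{<i}]\;,
\]
where $\bxi_{<i}$ denotes the signs already chosen. Given $(\cH,\bk,\bxi_{<i})$, draw $\xi_i=\pm1$ with mean $\rho(\hat x_i-x_i)$. At the marked positions in $\cF$, use new independent uniform signs. Define
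\[
\cE=\E\sum_{i\in\cZ^*}(x_i-\hat x_i)^2\;.
\]

We have $\E[\xi_i\,|\,\cH,\bxi_{<i}]=0$. Therefore the signs $\bxi$ are independent and uniform given $\cH$, and widening with them produces a pair $(\bc,\by)$ with the original law. A sign with mean $m$ has relative entropy at most $m^2$ with respect to a uniform sign. By the chain rule,
\begin{equation}
I(\bk;\bxi\,|\,\cH)\le\rho^2\cE\;.
\label{eq:info}
\end{equation}

The point $\bar{\bff}=\E[\bff(\bc)\,|\,\Gamma,\bk]$ lies in $\cQ$. Using it in the definition of the regret, we obtain
\begin{multline*}
\E\,\sR(\bc,\by)\ge\E\;\bl(\ty)\cdot(\bff(\bc)-\bar{\bff})\\
+r\,\E\sum_{i\in\cZ^*}\xi_i(z_i-x_i)\;,
\end{multline*}
since the marked positions in $\cF$ add terms of mean zero. Apply Lemma~\ref{lem:exchange} to a sample $\bc^*$ from the law of $\bc$ given $(\Gamma,\bk)$. It shows that the first term is at least $-O(hM)$. In the second term, $z_i$ may be replaced by $\hat x_i$, since both are determined by $(\cH,\bxi_{<i})$. That term therefore equals $r\rho\,\cE$. From (A3) and $r=h^{160}\rho$ we get
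\begin{equation}
\cE=O(h^{-159}N)\;.
\label{eq:error}
\end{equation}

\emph{3) The contradiction.}
Define
\[
\cY=\{i\in\cZ^*\cap\cG:\hat x_i\le2\delta\},\qquad
\Phi_i=\sum_{j:\,k_j\ne0}\phi_{j,i}\;.
\]
The set $\cY$ is determined by $(\cH,\bxi)$. If $\hat x_i>2\delta$, then $i\in\cX$ or $|x_i-\hat x_i|>\delta$. Hence (\ref{eq:counts}), (\ref{eq:exposed}), (\ref{eq:good}) and~(\ref{eq:error}) give
\[
\E|\cY|\ge\Omega(N)-O(N/h)-\cE/\delta^2=\Omega(N)\;.
\]
We estimate $\E\sum_{i\in\cY}\Phi_i$ in two ways.

Let $\ell_j=\sum_{i\in\cY}\phi_{j,i}\in[0,L]$ and
\[
X=\sum_{i\in\cY}(\bar\Phi_i-\Phi_i)=\sum_j\ell_j\,(p_j-\mathbf{1}[k_j\ne0])\;.
\]
Given $\cH$, the $k_j$ are independent and are nonzero with probabilities $p_j$. Recall that $1-p+pe^{-s}\le e^{-ps+ps^2/2}$ for $s\ge0$. If $\bk$ and $\bxi$ were independent given $\cH$, the conditional mean of $e^{\theta X}$ would thus be at most $\exp(\frac12\theta^2L^2\sum_jp_j)$ for every $\theta>0$. By~(\ref{eq:DV}) and~(\ref{eq:info}),
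\[
\theta\,\E X\le\rho^2\cE+\tfrac12\theta^2L^2\cdot O(M/h^2)\;.
\]
Optimizing $\theta$ gives $\E X\le O(h^{10}\sqrt{N\cE})=O(h^{-69}N)$. Since $\bar\Phi_i\ge h^{-27}$ on $\cY$,
\begin{equation}
\E\sum_{i\in\cY}\Phi_i=\Omega(h^{-27}N)\;.
\label{eq:lower}
\end{equation}

On the other hand, $\E\sum_{i\in\cW}\Phi_i\le L\,\E\sum_jp_j=O(h^9N)$. By~(\ref{eq:bayes}), the positions of $\cY$ with $x_i\le3\delta$ contribute $O(h^{-28}N)$ to the left side of~(\ref{eq:lower}). The other positions of $\cY$ have $|x_i-\hat x_i|>\delta$. For $i\in\cG$ we have $\E[\Phi_i^2\,|\,\cH]\le\bar\Phi_i^2+\bar\Phi_i\le2h^{20}$. By the Cauchy--Schwarz inequality, these other positions contribute at most
\[
\delta^{-1}\sqrt{\cE\cdot2h^{20}\,\E|\cZ|}=O(h^{-31}N)\;.
\]
For large $h$ this contradicts~(\ref{eq:lower}). \qed

\subsection*{Proof of Proposition~\ref{prop:message}}

We differentiate the identity~(\ref{eq:factor}) at a second word compatible with $\bo$, and then round its coefficients at random.

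\subsubsection*{A linear expression for $z_i$}

Generate from $\bo$ a sample $(\bc',\ty',\cF')$ of the conditional law of $(\bc,\ty,\cF)$ given $\bo$. Let $\Gamma_0$ consist of $\bo$, $\bc'$, $\cF'$ and the entries of $\ty'$ in $\cF'$. Given $(\bc,\Gamma_0)$, the only unknown entries of $\ty'$ are
\[
\tilde y_i'=(\omega_i,t_i+\rho\sigma_i'),\qquad i\in\cW\setminus\cF'\;.
\]
The signs $\sigma_i'$ are conditionally independent, and their laws depend only on $\Gamma_0$. By~(\ref{eq:bias}), each takes both values with probability at least $1/4$. Apply Lemma~\ref{lem:narrow} to $(\bc',\ty')$, and Lemma~\ref{lem:exchange} to the primed variables with $\bc^*=\bc$. Adding the results gives
\begin{equation}
\E\,\sR(\bc,\ty')=O(hM)\;.
\label{eq:slack}
\end{equation}

Visit the $n$ positions in an independent, uniformly random order, revealing $\sigma_i'$ whenever $i\in\cW\setminus\cF'$. Let $\Gamma_l$ consist of $\Gamma_0$ and the record of the first $l$ visits. Let $\cU$ be the set of positions in $\cW\setminus\cF'$ not yet visited. With all moments conditioned on $\Gamma_l$, define
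\[
\bar v_j=\E\,v_j(\ty'),\qquad
g_{j,i}=\frac{\Cov(\sigma_i',v_j(\ty'))}{\rho\,\bar v_j\Var\sigma_i'}\quad(i\in\cU)\;.
\]
Put $g_{j,i}=0$ if $\bar v_j=0$ or $i\notin\cU$. Write $\|g_j\|^2=\sum_ig_{j,i}^2$ and
\[
a_j=h^{-3}u_j(\bc)\,\bar v_j\;.
\]
By~(\ref{eq:factor}) and~(\ref{eq:slack}), $\E\sum_ja_j\le m$ for a number $m=\Theta(M/h^2)$.

Now take the covariance of~(\ref{eq:factor}), evaluated at $(\bc,\ty')$, with $\sigma_i'$, conditionally on $(\bc,\Gamma_l)$. The term $\bl(\ty')\cdot\bff(\bc)$ contributes $\rho z_i\Var\sigma_i'$. The optimal value of the program does not depend on $\bc$. Therefore
\begin{equation}
h^{-3}z_i=b_i+\sum_ja_jg_{j,i}\qquad(i\in\cU)\;,
\label{eq:linear}
\end{equation}
where $b_i$ and $g_{j,i}$ are determined by $\Gamma_l$.

\subsubsection*{Choice of $\Gamma$}

We bound the $g_{j,i}$ by a potential argument, similar in spirit to the entropy proof of Chang's inequality~\cite{IMR}. The function $G(a)=a\log(1+1/a)$, with $G(0)=0$, is nonnegative, increasing and concave, and
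\[
G''(a)=-\frac1{a(1+a)^2}\;.
\]
By (A4) and (W4), $S/m\le e^{3h}$. Jensen's inequality gives
\[
\E\sum_jG(a_j)\le m\log(1+S/m)=O(M/h)\;.
\]

Revealing $\sigma_i'$ multiplies $a_j$ by $1+\rho g_{j,i}(\sigma_i'-\E\sigma_i')$. This factor is nonnegative and has mean $1$, so it is at most $4$. Since $|G''|$ is decreasing, $G(a_j)$ drops in conditional mean by at least $\Omega(\rho^2)\,g_{j,i}^2\,a_j/(1+a_j)^2$. Each position in $\cU$ is visited next with probability at least $1/n$.

The potential $\E\sum_jG(a_j)$ is nonnegative. Among the first $\lceil n/h\rceil$ visits there is thus one that lowers it by only $O(M/n)$. Hence, for some fixed $l<n/h$,
\begin{equation}
\E\sum_j\frac{a_j}{(1+a_j)^2}\,\|g_j\|^2=O(M/\rho^2)=O(N)\;.
\label{eq:energy}
\end{equation}
Take $\Gamma=\Gamma_l$. Then
\begin{equation}
\E|\cZ\setminus\cU|\le\E|\cF'|+\E|\cZ|/h=O(N/h)\;.
\label{eq:visited}
\end{equation}

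\subsubsection*{Choice of $\bk$, and property 1)}

We use a variant of Maurey's sampling argument~\cite{Pisier}. Call $j$ \emph{light} if $\|g_j\|^2\le L$, and \emph{heavy} otherwise. Put $K_j=1$ for light $j$ and $K_j=h^9$ for heavy $j$. These numbers are determined by $\Gamma$.

Independently for each $j$, round $K_ja_j$ without bias to one of its two neighbors in $\{0,1,\sqrt2,\sqrt3,\dots\}$. Denote the result by $\sqrt{k_j}$, and put $\hat a_j=\sqrt{k_j}/K_j$. Then $p_j=\min\{1,K_ja_j\}$. Rounding a number $s$ has variance $s(1-s)$ if $s\le1$, and at most $1/(4s^2)$ if $s\ge1$. So, given $(\bc,\Gamma)$, the variable $\hat a_j$ has mean $a_j$ and
\begin{equation}
\Var\hat a_j\le\min\Big\{p_j,\;\frac{4a_j}{K_j(1+a_j)^2}\Big\}\;.
\label{eq:variance}
\end{equation}

If $j$ is light or $a_j\ge1$, then $p_j\le a_j$. Otherwise
\[
p_j\le h^9a_j\le\frac{4h^9}L\cdot\frac{a_j\|g_j\|^2}{(1+a_j)^2}\;.
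\]
By~(\ref{eq:energy}), $\E\sum_jp_j=O(M/h^2)$.

We bound $H(k_j)$ by the cross-entropy with the law that gives mass $e^{-3h}/(k(k+1))$ to each $k\ge1$, and the remaining mass to $0$. Since $\sqrt{k_j}\le1+h^9a_j$, a nonzero value costs $O(h+a_j)$. A zero value costs $O(e^{-3h})$. Therefore
\[
H(\bk)=O\Big(Se^{-3h}+h\,\E\sum_jp_j+m\Big)=O(M/h)\;,
\]
where we used (A4) and (W4).

\subsubsection*{Property 2)}

Put $\tau=h^{-4}$. Let $\phi_{j,i}=\min\{g_{j,i}^2,\tau^2\}$ for light $j$, and $\phi_{j,i}=0$ for heavy $j$. Then $\sum_i\phi_{j,i}\le L$. Define
\[
\hat z_i=b_i+\sum_j\hat a_jg_{j,i},\qquad
\cA=\{i\in\cU:\hat z_i\ge\tau/2\}\;.
\]
By~(\ref{eq:linear}), the mean of $\hat z_i$ given $(\bc,\Gamma)$ is $h^{-3}z_i$. This is $0$ if $c_i=0$, and at least $\tau$ otherwise. By~(\ref{eq:energy}) and~(\ref{eq:variance}), the conditional variances of the $\hat z_i$ have expected sum $O(N)$. Chebyshev's inequality and~(\ref{eq:counts}) give $\E|\cA|=O(N/\tau^2)=O(h^8N)$.

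Call $i\in\cZ\cap\cU$ \emph{regular} if
\[
\sum_{j\text{ heavy}}g_{j,i}^2\Var\hat a_j\le\frac{\tau^2}{1000}
\quad\text{and}\quad
\sum_{j\text{ light}}p_jg_{j,i}^2\le h^{10}\;.
\]
Summed over all $i$, the two left sides have expectations $O(h^{-9}N)$ and $O(h^9N)$. By Markov's inequality and~(\ref{eq:visited}), the expected number of positions in $\cZ$ that are not regular is $O(N/h)$.

Condition on $(\bc,\Gamma)$, and let $i$ be regular and not in $\cG$. Regularity gives $\bar\Phi_i\le h^{10}$, so $\bar\Phi_i<h^{-27}$. Split the error $\sum_j(\hat a_j-a_j)g_{j,i}$ into three parts.
\begin{enumerate}
\item[(i)] The heavy indices give a centered sum of variance at most $\tau^2/1000$.
\item[(ii)] The light indices with $|g_{j,i}|\le\tau$ give a centered sum of variance at most $\bar\Phi_i<h^{-19}\tau^2$.
\item[(iii)] The remaining indices satisfy $\sum p_j\le\bar\Phi_i/\tau^2<h^{-19}$. In particular $a_j=p_j$ for each of them. With probability at least $1-h^{-19}$, all their $\hat a_j$ vanish. In that case this part has absolute value at most
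\[
\sum p_j|g_{j,i}|\le\sqrt{h^{-19}h^{10}}\le\tau/6\;.
\]
\end{enumerate}
By Chebyshev's inequality, with probability at least $1/2$ all three parts have absolute value at most $\tau/6$, and then $i\in\cA$. This proves~(\ref{eq:cover}). \qed

\section{Gaussian and Fading Channels}

Fix distinct signal points $\mathbf{s}_\alpha\in\rr^d$, $\alpha\in\rrr$. On input $\alpha$ the receiver sees $y=(\gamma,\mathbf{w})$, where $\mathbf{w}=\gamma\mathbf{s}_\alpha+\mathbf{n}$ and $\mathbf{n}$ is standard Gaussian. On the \emph{AWGN channel}, $\gamma=1$. On the \emph{Rayleigh channel}, the gain $\gamma>0$ has density $2\gamma e^{-\gamma^2}$ and is drawn independently at each use. Both channels satisfy the moment assumption of Section~II.

For PSK, rotational symmetry gives $D(p(\cdot|\alpha)\|P)=\sC$ for all $\alpha$, so $\sC$ is the capacity of the $q$-input channel. A code is \emph{balanced} if $\sum_i\Pr(c_i=\alpha)=n/q$ for all $\alpha$. For example, a linear code over a field is balanced if none of its coordinates is identically zero.

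\begin{lemma}
For all large $h$, after renaming the symbols, the AWGN channel has a window of order $h$ with mass at least $\exp(-O(\log^2h))$. The Rayleigh channel has one with mass at least $h^{-O(1)}$.
\label{lem:window}
\end{lemma}

\emph{Proof:} Let $\mathbf{s}_0$ be a vertex of the convex hull of the signal points. Since the receiver knows $\gamma$, we may translate so that $\mathbf{s}_0=\mathbf{0}$. Choose a unit vector $\mathbf{e}$ with $\mathbf{e}\cdot\mathbf{s}_\alpha<0$ for all $\alpha\ne0$. We have
\[
\lambda^{(\alpha)}(y)=\tfrac12\gamma^2\|\mathbf{s}_\alpha\|^2-\gamma\,\mathbf{w}\cdot\mathbf{s}_\alpha\;.
\]
Let $A$ be a large constant. For the AWGN channel put $\Lambda=A\log h$. For the Rayleigh channel put $\Lambda=\sqrt{A\log h}$, and restrict $\gamma$ to $[\Lambda,2\Lambda]$. Consider the outputs with
\[
\mathbf{w}=\mathbf{w}_\perp+(\Lambda+th^{-1/2})\,\mathbf{e}\;,
\]
where $t\in[0,1)$, $\mathbf{w}_\perp\cdot\mathbf{e}=0$ and $\|\mathbf{w}_\perp\|\le1$. Put $\omega=(\gamma,\mathbf{w}_\perp)$.

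On this set $|\partial_t\log p|=O(\Lambda h^{-1/2})$, which gives (W1). The slopes are $\beta_\alpha=\gamma h^{-1/2}|\mathbf{e}\cdot\mathbf{s}_\alpha|$, which gives (W2). In both cases $A\log h\le\gamma\Lambda\le2A\log h$, and $\lambda^{(\alpha)}=\Theta(\gamma\Lambda)$ for $\alpha\ne0$ with constants independent of $A$. This gives the bounds on $\lambda^{(\alpha)}$ in (W3).

Partition the values of $\omega$ according to which $\alpha\ne0$ maximizes $p(\omega,0|\alpha)$. Let $B$ be a part of largest measure, and name its symbol $1$. The rest of (W3) follows from (W1). Finally, $W=B\times[0,1)$ has measure $\Omega(h^{-1/2})$, and on it $p(y|1)\ge\exp(-O(\Lambda^2))$. This gives the stated mass, and hence (W4). \qed

\begin{theorem}
Fix a constellation and one of the two channels. There are $\kappa,\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$. Let $\code\subseteq\rrr^n$ satisfy $\log|\code|\ge n(\sC-\eps)$, and assume that the constellation is PSK or that $\code$ is balanced. Suppose that LP decoding over a relaxation of size $S$ satisfies one of the following conditions:
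\begin{enumerate}
\item[(a)] the symbol error rate is at most $\eps$;
\item[(b)] $n\ge\eps^{-2}$, and each codeword is decoded correctly with probability at least $1/2$.
\end{enumerate}
Then
\[
\log\frac Sn\;\ge\;
\begin{cases}
\exp\big(\kappa\sqrt{\log(1/\eps)}\big)&\text{(AWGN)},\\
\eps^{-\kappa}&\text{(Rayleigh)}.
\end{cases}
\]
\label{thm:main}
\end{theorem}

\emph{Proof:} We first show that
\begin{equation}
\E\,\sR(\bc,\by)+H(\bc|\by)=O(\sqrt\eps\,n)\;.
\label{eq:small}
\end{equation}

Assume (a). We have
\[
\sR(\bc,\by)\le2\sum_i\|\bl(y_i)\|_\infty\,(1-\hat f_i^{(c_i)})\;,
\]
which has mean $O(\sqrt\eps\,n)$ by the Cauchy--Schwarz inequality. Guessing $c_i$ according to the distribution $(\hat f_i^{(\alpha)})_\alpha$ gives average error probability at most $\eps$. Fano's inequality then gives $H(\bc|\by)=O(n\eps\log(1/\eps))$.

Assume (b). Replacing $y_i$ by $y_i'$ changes $\sR$ and $\sL$ by at most $2\|\bl(y_i)-\bl(y_i')\|_\infty$. By the Efron--Stein inequality~\cite{BLM}, both have variance $O(n)$ given $\bc$. Given $\bc$, the regret is zero with probability at least $1/2$, so its mean is $O(\sqrt n)$. Next, with conditional probability at least $1/4$, decoding is correct and $\sL\ge\E[\sL\,|\,\bc]-O(\sqrt n)$. At most one codeword is decoded from each $\by$, so
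\[
1\ge\E\big[e^{\sL}\,\mathbf{1}[\hat{\bff}=\bff(\bc)]\big]\ge\tfrac14e^{H(\bc|\by)-O(\sqrt n)}\;,
\]
where the last step uses Jensen's inequality. Since $\sqrt n\le\eps n$, this proves~(\ref{eq:small}).

For PSK, and for balanced codes, the sum in~(\ref{eq:divergence}) equals $n\sC$. Hence $D(\by\|P^n)=O(\sqrt\eps\,n)$. Put $\mu_\alpha=\frac1n\sum_i\Pr(c_i=\alpha)$. Superadditivity and convexity of relative entropy give
\[
D\Big(\sum_\alpha\mu_\alpha\,p(\cdot|\alpha)\,\Big\|\,P\Big)\le\frac1nD(\by\|P^n)=O(\sqrt\eps)\;.
\]
The densities $p(\cdot|\alpha)$ are linearly independent. By Pinsker's inequality, every $\mu_\alpha$ is thus at least $1/(2q)$ when $\eps$ is small.

Increase $h_0$ so that Lemma~\ref{lem:window} applies, and let $h$ be the least even integer that is at least $\max\{h_0,\log(S/n)\}$. Then (A1) and (A4) hold. By Theorem~\ref{thm:general}, (A2) or (A3) fails, so $\pi h^{-801}=O(\sqrt\eps)$. By Lemma~\ref{lem:window}, $\log(1/\eps)$ is $O(\log^2h)$ on the AWGN channel and $O(\log h)$ on the Rayleigh channel. For small $\eps$ this forces $h>h_0+2$. Hence $\log(S/n)\ge h-2$, and the theorem follows. \qed

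For an upper bound, consider PSK on either channel. By Feinstein's lemma~\cite{Feinstein} and Chebyshev's inequality, there is a code of length $n=O(\eps^{-3})$ and rate at least $\sC-\eps$ whose maximum-likelihood error probability is at most $\eps$. The polytope $\mathrm{conv}\,\bff(\code)$ is an image of a simplex and has size at most $q^n$. Direct products of this code give arbitrarily long codes with the same rate, symbol error rate and size per symbol. On the Rayleigh channel with PSK, the least size per symbol at gap $\eps$ and symbol error rate $\eps$ is therefore
\[
\exp\big(\eps^{-\Theta(1)}\big)\;.
\]

Theorem~\ref{thm:main} also limits every family of relaxations whose size is polynomial in $n$, such as the cascaded polytopes of~\cite{SFBG}. Under the hypotheses of the theorem, such a family has $\eps\ge\exp(-O((\log\log n)^2))$ on the AWGN channel and $\eps\ge(\log n)^{-O(1)}$ on the Rayleigh channel, for large $n$. With binary PSK, polar codes attain $\eps=n^{-\Omega(1)}$ under successive cancellation decoding~\cite{GX},~\cite{HAU}.

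On the AWGN channel our lower and upper bounds do not match, and we do not know whether $\exp(\eps^{-\kappa})$ is a lower bound there as well. The proof needs log-likelihood ratios that are unbounded and vary continuously, and it uses the nonnegative factorization~(\ref{eq:factor}). It does not cover channels with finite output alphabets or semidefinite relaxations.

\end{document}
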